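\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Sharp stability bounds for inventory games with constant demand rates and temporary discounts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study firms with constant demand rates that order jointly, with instantaneous delivery, from a supplier whose ordering fees and unit prices change over time and may favour some firms. Every coalition follows an optimal policy. The core may be empty, and we determine how much of the total cost can always be allocated without overcharging any coalition. Suppose that holding and shortage costs are linear. If the offers follow a periodic calendar known in advance, the fraction is exactly $1/\kappa =0.6479\ldots$, where $\kappa =\coth (\kappa /2)$. For joint replenishment with arbitrary ordering fees and no discounts it is exactly $1/\sqrt{2}$. If the offers follow a stationary finite-state process observed as it unfolds, and the ratio of shortage to holding cost is at most $R\geq 3$, it is $1/(\ln R-\ln \ln R+O(1))$. For known calendars and $n$ firms, population monotonic schemes can guarantee only a fraction of order $n^{-1/4}$, and the modified SOC-rule of a $\frac{4}{3}$-additive game attains this order. The results for known calendars extend to convex power costs.

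\textbf{Key words:} inventory games, temporary discounts, approximate core, joint replenishment, $p$-additive games, modified SOC-rule.

\textbf{AMS Subject classification:} 91A12, 90B05
\end{abstract}

\section{Introduction}

In this paper we measure how far inventory games with temporary discounts can be from having a nonempty core. Demand rates are constant, but no condition is placed on how the supplier distributes its offers among the firms. The resulting bounds do not depend on the number of firms.

Meca et al.\ (2004) show that firms sharing a single ordering fee can divide their costs in a stable way by the SOC-rule (Share the Ordering Costs). Meca, Guardiola and Toledo (2007), following Toledo (2002), add a special sale that each coalition finds with a probability chosen by the supplier. Under a non-discrimination condition on these probabilities the game is $\frac{1}{2}$-additive. They prove that all $p$-additive games are totally balanced and that a modified SOC-rule is population monotonic on them. We ask what remains of these two properties when sales recur and may discriminate. We keep their firm-specific holding and shortage costs, but not their finite replenishment rates.

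Other positive results also rely on special structure. Van den Heuvel et al.\ (2007) obtain nonempty cores in lot-sizing games whose firms have the same cost parameters. Anily and Haviv (2007), Zhang (2009) and He et al.\ (2012) treat joint replenishment with submodular ordering costs, constant prices and power-of-two policies. Without such structure one is led to facility location games (Goemans and Skutella, 2004). If demand could be concentrated at one date, our model would contain all set cover games, where the fraction of the cost that can be stably allocated may be of order $1/\log n$. The closest general bound that we know is due to Kalton and Montgomery-Smith (1993): if $c$ is subadditive and $c^{p}$ is superadditive, $p>1$, this fraction is at least $2(2^{p}-1)^{-1/p}-1$. For joint replenishment with linear costs and no discounts it gives $0.154$.

Call a cost game $\rho$-stable if its total cost can be allocated so that no coalition pays more than $\rho$ times its own cost. For linear holding and shortage costs we prove the following.

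\begin{itemize}
\item[(i)] With any periodic calendar of offers known in advance, the game is $\kappa$-stable, where $\kappa =1.5434\ldots$ solves $\kappa =\coth (\kappa /2)$. No smaller constant works.

\item[(ii)] For joint replenishment with arbitrary ordering fees, constant prices and optimal policies, the best constant is $\sqrt{2}$.

\item[(iii)] If offers are generated by a stationary finite-state process and are seen only when they occur, the best constant is $\ln R-\ln \ln R+O(1)$. Here $R\geq 3$ bounds the ratio of shortage cost to holding cost.

\item[(iv)] Every game in (i) is within a factor $O(n^{1/4})$ of a $\frac{4}{3}$-additive game. The modified SOC-rule of the latter has the best worst-case guarantee of any population monotonic scheme, up to a constant factor.
\end{itemize}

\noindent The examples showing that (i) and (iii) are sharp use discounts that differ between firms. We do not determine the best constants when all firms face the same prices.

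Several tools are borrowed. Choosing orders at random is a form of randomized rounding (Raghavan and Thompson, 1987), used for periodic schedules by Bar-Noy et al.\ (2002). Our fee shares are Lindahl prices (Foley, 1970). In (iv) we adapt the ellipsoid approximation of Goemans et al.\ (2009) and the averaging argument of Immorlica et al.\ (2008). The main new ingredients are Lemmas \ref{scaling} and \ref{exchange}, which use the constant demand rate to limit the cost of missing an order.

Section \ref{prel} fixes notation. Section \ref{cal} analyzes a single firm facing a calendar of offers. Section \ref{ann} introduces the games and proves (i) and (ii). Section \ref{unann} proves (iii), and Section \ref{soc} proves (iv).

\section{\label{prel}Preliminaries}

A cost game $(N,c)$ consists of a set $N$ of $n$ players and a function $c$ from coalitions to $[0,\infty )$ with $c(\varnothing )=0$. For $x\in \mathbb{R}^{N}$ put $x(S)=\sum_{i\in S}x_{i}$. The game is \emph{$\rho$-stable} if some $x$ satisfies $x(N)=c(N)$ and $x(S)\leq \rho c(S)$ for all $S$. Then $x/\rho$ recovers the fraction $1/\rho$ of $c(N)$ and overcharges no coalition. The core consists of the vectors that work for $\rho =1$. A game is totally balanced if all its subgames have nonempty cores.

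Weights $\lambda _{S}\geq 0$ are balanced if $\sum_{S\ni i}\lambda _{S}=1$ for all $i$. By linear programming duality, as in Bondareva (1963) and Shapley (1967), a game is $\rho$-stable if and only if
\begin{equation}
c(N)\leq \rho \sum_{S}\lambda _{S}c(S)\quad \text{for all balanced weights }\lambda . \label{BS}
\end{equation}

For $p\geq 1$, a cost game $g$ is $p$-additive if $g(S)^{p}=\sum_{i\in S}g(\{i\})^{p}$ for all $S$. In a coalition $S$, the modified SOC-rule charges player $i$ the amount $g(\{i\})^{p}g(S)^{1-p}$, or zero if $g(S)=0$. These charges add up to $g(S)$ and do not increase when $S$ grows (Meca, Guardiola and Toledo, 2007).

A \emph{population monotonic scheme} is a family of vectors $\xi ^{S}\in \mathbb{R}^{S}$ with $\xi _{i}^{S}\geq \xi _{i}^{S'}$ whenever $i\in S\subseteq S'$. It \emph{recovers the fraction $\gamma$} of $c$ if $\gamma c(S)\leq \xi ^{S}(S)\leq c(S)$ for all $S$. The case $\gamma =1$ is the pmas of Sprumont (1990).

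Three of our lower bounds use the same players. Let $N_{k}$ be the set of $k$-element subsets of $\{1,\dots ,k^{2}+k\}$, and let $A_{j}=\{i\in N_{k}:j\in i\}$. Giving weight $1/k$ to each $A_{j}$ yields balanced weights. The fraction of players lying in none of $r$ given coalitions $A_{j}$ is
\begin{equation}
\prod_{l=0}^{k-1}\left( 1-\frac{r}{k^{2}+k-l}\right) _{+}\geq \left( 1-\frac{r}{k^{2}}\right) _{+}^{k}, \label{miss}
\end{equation}
where $x_{+}=\max (x,0)$. The right side is convex and nonincreasing in $r$, and $(1-\alpha /k)_{+}^{k}$ increases to $e^{-\alpha }$ as $k\rightarrow \infty$.

We also use a standard consequence of compactness. If lower semicontinuous functions $F_{k}$ on $[0,\infty )$ increase to $F$, and $F_{k}(\alpha )\geq K\alpha$ for a fixed $K>0$, then $\min F_{k}\rightarrow \min F$.

\section{\label{cal}Calendars of temporary discounts}

Fix a real number $p\geq 2$. Firm $i$ has demand rate $d_{i}>0$. A unit received at date $t$ and needed at date $u$ causes the cost $f_{i}(u-t)$, where
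\begin{equation*}
f_{i}(x)=h_{i}x^{p-1}\quad (x\geq 0),\qquad f_{i}(x)=s_{i}|x|^{p-1}\quad (x<0).
\end{equation*}
Here $0<h_{i}<\infty$ and $0<s_{i}\leq \infty$, with $s_{i}=\infty$ forbidding shortages. The usual linear costs correspond to $p=2$. Larger exponents give the nonlinear holding costs of Weiss (1982).

An \emph{offer} $o$ consists of a date $t_{o}\in [0,1)$, an ordering fee $a_{o}>0$ and unit prices $P_{io}\in [0,\infty ]$, one for each firm. It recurs once per time unit. An \emph{order} is a pair $(o,t)$ with $t\in t_{o}+\mathbb{Z}$. Once its fee is paid, any quantities can be bought at its prices and are delivered at date $t$.

A \emph{calendar} is a set $O$ of offers, finite or infinite, in which each firm has some finite price. Terms that are always available are represented by one offer for every date in $[0,1)$. Several offers with the same date can represent competing suppliers or concave quantity discounts.

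A \emph{plan} $\pi$ is a set of orders that is periodic, with any positive integer period, and has finitely many orders per period. Let $y_{o}(\pi )$ be the average number of uses of offer $o$ per time unit. Firm $i$ buys each unit from the best order in the plan. Hence its cost per time unit, excluding fees, is
\begin{equation*}
C_{i}(\pi )=\frac{d_{i}}{L}\int_{0}^{L}\inf_{(o,t)\in \pi }\{P_{io}+f_{i}(u-t)\}\,du,
\end{equation*}
where $L$ is the period.

Let $\ell _{i}(z)$ be the length of the interval $\{x:f_{i}(x)<z\}$. It is proportional to $z^{1/(p-1)}$, so there is $H_{i}>0$ such that, for all $\tau ,F>0$,
\begin{equation}
d_{i}\int_{0}^{\infty }(\tau -\ell _{i}(z))_{+}\,dz=H_{i}\tau ^{p},\qquad d_{i}\int_{0}^{\infty }e^{-F\ell _{i}(z)}\,dz=\Gamma (p+1)H_{i}F^{1-p}. \label{H}
\end{equation}
When prices are zero, $H_{i}\tau ^{p}$ is the cost incurred between consecutive orders at distance $\tau$. For $p=2$ we have $H_{i}=d_{i}h_{i}s_{i}/(2h_{i}+2s_{i})$.

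In the rest of this section $O$ is finite. Call an order $(o,t)$ \emph{$z$-cheap at $u$} if $P_{io}+f_{i}(u-t)<z$. Let $\nu _{io}(u,z)$ be the number of such orders belonging to offer $o$. For $y\in \mathbb{R}_{+}^{O}$ and a nonnegative function $\varphi$, put
\begin{equation*}
Y_{i}(u,z)=\sum_{o}y_{o}\nu _{io}(u,z),\qquad J_{i}(\varphi ,y)=d_{i}\int_{0}^{\infty }\int_{0}^{1}\varphi (Y_{i}(u,z))\,du\,dz.
\end{equation*}
The function $Y_{i}$ has period $1$ in $u$. We write $\Lambda _{i}(y)$ for $J_{i}(\varphi ,y)$ with $\varphi (Y)=(1-Y)_{+}$, and $\Phi _{i}(y)$ for $J_{i}(\varphi ,y)$ with $\varphi (Y)=e^{-Y}$. The first is a lower bound on the cost of a plan, and the second can be achieved by choosing orders at random.

\begin{proposition}
\label{plans}(i) Every plan satisfies $C_{i}(\pi )\geq \Lambda _{i}(y(\pi ))$. (ii) For every $y\in \mathbb{R}_{+}^{O}$ and positive integer $L$ there is a random plan with $E\,y_{o}(\pi )\leq y_{o}+1/L$ for all $o$ and $E\,C_{i}(\pi )\leq \Phi _{i}(y)$ for all $i$.
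\end{proposition}

\begin{proof}
Let $\nu (u,z)$ count the orders of $\pi$ that are $z$-cheap at $u$. The cost of the unit needed at $u$ is $\int_{0}^{\infty }(1-\nu (u,z))_{+}\,dz$.

(i) If $\pi$ has period $L$, the average of $\nu (u+j,z)$ over $j=0,\dots ,L-1$ is $Y_{i}(u,z)$ for $y=y(\pi )$. Apply Jensen's inequality.

(ii) Take all orders dated in $[0,1)$. Take each order $(o,t)$ dated in $[1,L)$ independently with probability $1-e^{-y_{o}}\leq y_{o}$. Repeat the result with period $L$.

For each offer, the $z$-cheap orders at $u$ form a run of consecutive recurrences. If one of these runs meets $[0,1)+L\mathbb{Z}$, then $\nu (u,z)\geq 1$. Otherwise all these orders are distinct modulo $L$, and $\nu (u,z)=0$ with probability $e^{-Y_{i}(u,z)}$. Integration gives the claim.
\end{proof}

\medskip

The following lemma bounds the effect of ordering $m$ times less often, whatever the prices are.

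\begin{lemma}
\label{scaling}If $\varphi \geq 0$ is convex and nonincreasing and $m$ is a positive integer, then $J_{i}(\varphi ,y/m)\leq m^{p-1}J_{i}(\varphi ,y)$.
\end{lemma}

\begin{proof}
Fix $z>0$, and let $-v\leq 0<v'$ be the endpoints of $\{f_{i}<z\}$. This interval is contained in $[-v,v')$, and $f_{i}(-v),f_{i}(v')\leq z$. Put
\begin{equation*}
w_{j}=jv'-(m-1-j)v,\qquad j=0,\dots ,m-1.
\end{equation*}
Consecutive numbers $w_{j}$ differ by $v+v'$. Hence an order is $z$-cheap at no more than one of the dates $u-w_{j}$.

Suppose that $(o,t)$ is $z$-cheap at $u-w_{j}$, and let $x=u-w_{j}-t$. Then $u-t$ is the sum of $x$ and of $m-1$ numbers equal to $v'$ or $-v$. Since $f_{i}$ is convex and positively homogeneous of degree $p-1$, and $m^{p-2}\geq 1$,
\begin{equation*}
P_{io}+f_{i}(u-t)\leq m^{p-2}\left( P_{io}+f_{i}(x)+(m-1)z\right) <m^{p-1}z.
\end{equation*}
It follows that $Y_{i}(u,m^{p-1}z)\geq \sum_{j}Y_{i}(u-w_{j},z)$, and therefore
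\begin{equation*}
\varphi \left( \frac{Y_{i}(u,m^{p-1}z)}{m}\right) \leq \frac{1}{m}\sum_{j=0}^{m-1}\varphi (Y_{i}(u-w_{j},z)).
\end{equation*}
Integration over $u\in [0,1]$ removes the shifts. Integration over $z$, with a change of variable on the left, finishes the proof.
\end{proof}

\medskip

For $\alpha >0$ put $q=e^{-\alpha }$. Let $\delta _{0}=0$ and $\delta _{m}=m^{p}-(m-1)^{p}$ for $m\geq 1$, and define
\begin{equation}
\beta _{p}(\alpha )=(1-q)^{2}\sum_{m\geq 1}m^{p}q^{m-1}=\sum_{m\geq 0}(\delta _{m+1}-\delta _{m})q^{m}. \label{beta}
\end{equation}
The second expression shows that $\beta _{p}$ is convex and decreases strictly from $\infty$ to $1$. Let $\kappa _{p}$ be its unique fixed point. For $p=2$ we have $\beta _{2}(\alpha )=\coth (\alpha /2)$ and $\kappa _{2}=1.5434\ldots$

\begin{proposition}
\label{compare}For all $y\in \mathbb{R}_{+}^{O}$ and $\alpha >0$, $\Phi _{i}(\alpha y)\leq \beta _{p}(\alpha )\Lambda _{i}(y)$.
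\end{proposition}

\begin{proof}
For all $Y\geq 0$,
\begin{equation*}
q^{Y}\leq (1-q)^{2}\sum_{m\geq 1}q^{m-1}\,m\left( 1-\frac{Y}{m}\right) _{+}.
\end{equation*}
Indeed, equality holds at the integers, the right side is affine between consecutive integers, and the left side is convex. Integrate, and use $\Lambda _{i}(y/m)\leq m^{p-1}\Lambda _{i}(y)$ from Lemma \ref{scaling}.
\end{proof}

\section{\label{ann}Inventory games with announced temporary discounts}

Firms that cooperate follow a common plan and pay each fee once. The \emph{inventory game with announced temporary discounts} and exponent $p$ is given by
\begin{equation*}
c(S)=\inf_{\pi }\Big\{ \sum_{o}a_{o}y_{o}(\pi )+\sum_{i\in S}C_{i}(\pi )\Big\} .
\end{equation*}
If the only terms are a fee $a$ and zero prices, available at all dates, then $c(S)=\min_{\tau >0}\{a/\tau +\tau ^{p-1}\sum_{i\in S}H_{i}\}$ for $S\neq \varnothing$. This game is $p$-additive, and for $p=2$ it is the inventory cost game of Meca et al.\ (2004). Other calendars can make the core empty.

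\begin{example}
Take $p=2$ and three firms with $d_{i}=h_{i}=1$ and $s_{i}=\infty$. There are three offers, with date $0$ and fee $1$. Offer $j$ has price $1$ for firm $j$ and price $0$ for the other two. Each pair has cost at most $2$. In each period a firm incurs at least $\frac{1}{2}$, and at least $\frac{3}{2}$ if no order at the start of the period gives it the discount. Considering periods with zero, one, or more orders, we get $c(N)\geq \frac{7}{2}$. The three pairs with weight $\frac{1}{2}$ violate (\ref{BS}) for every $\rho <\frac{7}{6}$.
\end{example}

Our main theorem bounds this failure for all calendars.

\begin{theorem}
\label{main}For every inventory game $(N,c)$ with announced temporary discounts and exponent $p\geq 2$, there is a totally balanced game $(N,\hat{c})$ with $c\leq \hat{c}\leq \kappa _{p}c$. In particular, $(N,c)$ and all its subgames are $\kappa _{p}$-stable.
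\end{theorem}

\begin{proof}
Suppose first that $O$ is finite, and define
\begin{equation}
\hat{c}(S)=\min_{y\geq 0}\Big\{ a\cdot y+\sum_{i\in S}\Phi _{i}(y)\Big\} . \label{chat}
\end{equation}
The minimum is attained, since fees are positive and $\Phi _{i}$ is lower semicontinuous by Fatou's lemma. Proposition \ref{plans}(ii) with $L\rightarrow \infty$ gives $c\leq \hat{c}$. Conversely, given a plan $\pi$, take $y=\kappa _{p}y(\pi )$. Propositions \ref{compare} and \ref{plans}(i) give
\begin{equation*}
\Phi _{i}(y)\leq \beta _{p}(\kappa _{p})\Lambda _{i}(y(\pi ))\leq \kappa _{p}C_{i}(\pi ).
\end{equation*}
Hence $\hat{c}\leq \kappa _{p}c$.

Fix $S\neq \varnothing$ and a minimizer $y^{\ast }$ in (\ref{chat}), with associated functions $Y_{i}^{\ast }$. For $i\in S$ let
\begin{equation}
b_{io}=d_{i}\int_{0}^{\infty }\int_{0}^{1}\nu _{io}\,e^{-Y_{i}^{\ast }}\,du\,dz,\qquad x_{i}=\Phi _{i}(y^{\ast })+b_{i}\cdot y^{\ast }. \label{rule}
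\end{equation}
As $\Phi _{i}(y^{\ast })$ is finite, $y^{\ast }$ is positive on some offer with a finite price for $i$. So $Y_{i}^{\ast }$ grows like $z^{1/(p-1)}$, the integrals converge, and $-b_{io}$ is the partial derivative of $\Phi _{i}$ at $y^{\ast }$ (one-sided if $y_{o}^{\ast }=0$). Optimality gives $\sum_{i\in S}b_{io}\leq a_{o}$, with equality when $y_{o}^{\ast }>0$. Thus $x(S)=\hat{c}(S)$. By convexity of the exponential,
\begin{equation}
x_{i}=\min_{y\geq 0}\{b_{i}\cdot y+\Phi _{i}(y)\}. \label{lindahl}
\end{equation}
Summing over $i\in S'\subseteq S$ shows that $x(S')\leq \hat{c}(S')$. So $x$ is in the core of $(S,\hat{c})$. Multiplying $x$ by $c(S)/\hat{c}(S)\leq 1$ shows that $(S,c)$ is $\kappa _{p}$-stable.

If $O$ is infinite, choose an $\varepsilon$-optimal plan for every coalition. These plans use a finite calendar, whose game lies between $c$ and $c+\varepsilon$. Any limit point of the corresponding games $\hat{c}$, as $\varepsilon \rightarrow 0$, has the required properties.
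\end{proof}

\medskip

Rule (\ref{rule}) follows the principle of the SOC-rule. Each firm pays its own purchase, holding and shortage costs, and each fee is divided according to the marginal savings that the offer brings to the firms.

Stability persists if a coalition may use the cheapest warehouse of its members, as in Meca, Guardiola and Toledo (2007). Apply the theorem after giving every firm the lowest holding cost in $N$. This leaves the cost of $N$ unchanged and can only lower the other costs. The same argument applies if smaller coalitions are shown only part of the calendar.

The constant in Theorem \ref{main} cannot be improved.

\begin{theorem}
\label{tight}Let $p\geq 2$ and $\rho <\kappa _{p}$. There is an inventory game with announced temporary discounts and exponent $p$ that is not $\rho$-stable. Its firms have equal demand rates and any prescribed common values of $h_{i}$ and $s_{i}$. All its offers have the same fee, and only two prices occur.
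\end{theorem}

\begin{proof}
Let $K=-\beta _{p}'(\kappa _{p})>0$. Take the players $N_{k}$, with common $h$, $s$ and $f$, and with equal demand rates chosen so that $\sum_{i}H_{i}=1$. For $j=1,\dots ,k^{2}+k$, offer $j$ has date $0$ and fee $K/k$. Its price is $0$ for the members of $A_{j}$ and $P=hk^{p-1}$ for the others. Coalition $A_{j}$ can use offer $j$ at every integer date, so
\begin{equation}
\frac{1}{k}\sum_{j}c(A_{j})\leq K\left( 1+\frac{1}{k}\right) +1. \label{frac}
\end{equation}

To bound $c(N_{k})$, arrange the numbers $f(u-t)$, $t\in \mathbb{Z}$, as $g_{1}(u)\leq g_{2}(u)\leq \cdots$, and put $g_{0}=0$. For almost every $u$, the number of them below $z$ is $\ell _{i}(z)$ rounded up or down. Its mean over $u$ is $\ell _{i}(z)$. Hence (\ref{H}) gives
\begin{equation*}
d_{i}\int_{0}^{1}(g_{1}+\cdots +g_{m})\,du=d_{i}\int_{0}^{\infty }(m-\ell _{i}(z))_{+}\,dz=H_{i}m^{p},
\end{equation*}
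and so $d_{i}\int_{0}^{1}g_{m}\,du=H_{i}\delta _{m}$.

Consider any plan, and let $\alpha k$ be its number of orders per time unit. Its fees are $K\alpha$. Let $I_{im}(u)$ be the indicator that no order on the $m$ best dates for $u$ gives firm $i$ the discount. Since $P\geq g_{k}(u)$, the unit needed by $i$ at $u$ costs at least
\begin{equation*}
\sum_{m=0}^{k-1}(g_{m+1}(u)-g_{m}(u))I_{im}(u).
\end{equation*}
Averaged over integer translates of $u$, those $m$ dates carry $m\alpha k$ orders. By (\ref{miss}) and Jensen's inequality, the average of $I_{im}$ over firms and translates is at least $(1-m\alpha /k)_{+}^{k}$. Therefore
\begin{equation*}
c(N_{k})\geq \min_{\alpha \geq 0}\Big\{ K\alpha +\sum_{m=0}^{k-1}(\delta _{m+1}-\delta _{m})\Big( 1-\frac{m\alpha }{k}\Big) _{+}^{k}\Big\} .
\end{equation*}
By (\ref{beta}), the functions in braces increase to $K\alpha +\beta _{p}(\alpha )$. This convex function has its minimum $(K+1)\kappa _{p}$ at $\alpha =\kappa _{p}$. Together with (\ref{frac}), this violates (\ref{BS}) for large $k$.
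\end{proof}

\medskip

To isolate the effect of the discounts, consider \emph{joint replenishment games}. Here we are given any family of sets $B\subseteq N$ covering $N$, with arbitrary fees $a_{B}>0$. The members of $B$ can order together at any date by paying $a_{B}$. Constant purchase prices are left out, so the price is $0$ inside $B$ and $\infty$ outside.

\begin{theorem}
\label{jrp}Every joint replenishment game with exponent $p\geq 2$ is $\Gamma (p+1)^{1/p}$-stable, and no smaller constant works for all such games. For $p=2$ the constant is $\sqrt{2}$.
\end{theorem}

\begin{proof}
Put $\rho =\Gamma (p+1)^{1/p}$. For ordering rates $y_{B}\geq 0$, let $F_{i}=\sum_{B\ni i}y_{B}$, and define
\begin{equation*}
c_{0}(S)=\min_{y\geq 0}\Big\{ a\cdot y+\sum_{i\in S}H_{i}F_{i}^{1-p}\Big\} .
\end{equation*}
A gap $\tau$ between orders costs firm $i$ the amount $H_{i}\tau ^{p}$, so $c_{0}\leq c$ by Jensen's inequality.

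Now place the orders for each $B$ at date $0$ and at the points of an independent Poisson process of rate $\rho y_{B}$ on $(0,L)$. Repeat with period $L$. An interval of length $\ell$ has no order for $i$ with probability at most $e^{-\rho F_{i}\ell }$. By (\ref{H}), the expected cost of firm $i$ is at most $\Gamma (p+1)H_{i}(\rho F_{i})^{1-p}=\rho H_{i}F_{i}^{1-p}$. Letting $L\rightarrow \infty$ gives $c\leq \rho c_{0}$.

Let $\lambda$ be balanced and let $y^{S}$ attain $c_{0}(S)$. Since $F^{1-p}$ is convex and decreasing, the vector $\sum_{S}\lambda _{S}y^{S}$ shows that $c_{0}(N)\leq \sum_{S}\lambda _{S}c_{0}(S)$. Thus (\ref{BS}) holds.

For sharpness, take the players $N_{k}$ with equal parameters and $\sum_{i}H_{i}=1$. Give each set $A_{j}$ the fee $K/k$, where $K=p-1$. Then (\ref{frac}) holds. By (\ref{miss}) and Jensen's inequality, a plan with $\alpha k$ orders per time unit costs at least
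\begin{equation*}
K\alpha +\sum_{i}d_{i}\int_{0}^{\infty }\Big( 1-\frac{\alpha \ell _{i}(z)}{k}\Big) _{+}^{k}dz.
\end{equation*}
These functions increase to $K\alpha +\Gamma (p+1)\alpha ^{1-p}$, whose minimum is $(K+1)\rho$.
\end{proof}

\section{\label{unann}Inventory games with unannounced temporary discounts}

We turn to offers that are discovered only when they occur. In this section $p=2$. A stationary process with finitely many states, such as a stationary Markov chain, is observed at the dates $0,1,2,\dots$ Each state lists a finite nonempty set of offers, with finite prices, that can be used at that date.

Let $c_{T}(S)$ be the infimum of the expected cost of serving the demand of $S$ on $[0,T]$ by orders at the dates $0,\dots ,T$, starting and ending with zero stock. Decisions at date $t$ depend only on the history $\mathcal{F}_{t}$ of states up to $t$. Independent randomization does not change this infimum. By stationarity $c_{T}(S)$ is subadditive in $T$, so we can define the \emph{inventory game with unannounced temporary discounts} by
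\begin{equation*}
c(S)=\lim_{T\rightarrow \infty }c_{T}(S)/T.
\end{equation*}

A firm that misses an order can now only buy later. Moreover, it may miss orders just when buying later is most expensive. The next lemma controls this effect.

A \emph{schedule} is a family of stopping times $\tau _{u}\in \{0,\dots ,T\}$, $u\in [0,T]$, nondecreasing in $u$. Put $D(\tau )=E\int_{0}^{T}|\tau _{u}-u|\,du$. Since $\tau _{u}$ is an integer, $D(\tau )\geq T/4$.

\begin{lemma}
\label{exchange}Let $(Z_{t})_{t=0}^{T}$ be adapted, with $0\leq Z_{t}\leq \bar{Z}$, and suppose that $Z_{t}\leq 1+E[Z_{t+1}\mid \mathcal{F}_{t}]$ for $t<T$. Then any two schedules satisfy
\begin{equation*}
E\int_{0}^{T}Z_{\sigma _{u}}\,du\leq 3E\int_{0}^{T}Z_{\tau _{u}}\,du+102\,(D(\sigma )+D(\tau ))+(\bar{Z}+1)^{2}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Sigma =E\sum_{t=1}^{T}Z_{t}$. It is enough to show that every schedule satisfies
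\begin{equation}
\Big| E\int_{0}^{T}Z_{\tau _{u}}\,du-\Sigma \Big| \leq \frac{\Sigma }{2}+34D(\tau )+\frac{(\bar{Z}+1)^{2}}{4}. \label{half}
\end{equation}
The lemma then follows from the upper estimate for $\sigma$ and the lower estimate for $\tau$.

Let $X_{t}$ be the length of $\{u:\tau _{u}\leq t\}$ minus $t$. This process is adapted, with $X_{0}\geq 0$, $X_{T}=0$ and $X_{t+1}\geq X_{t}-1$. Put $G_{t}=1+E[Z_{t+1}-Z_{t}\mid \mathcal{F}_{t}]\geq 0$. All sums below run over $0\leq t<T$. Summation by parts gives
\begin{equation}
E\int_{0}^{T}Z_{\tau _{u}}\,du-\Sigma =-E\sum X_{t}(G_{t}-1). \label{parts}
\end{equation}

For $z\geq 0$ define
\begin{equation*}
\psi (x,z)=x|x|+\int_{0}^{z}\max (|x|,w/2)\,dw.
\end{equation*}
This function is convex in $z$, and $\partial _{x}\psi =2|x|+\operatorname{sgn}(x)\min (z,2|x|)$ lies in $[0,4|x|]$. Hence
\begin{equation*}
\psi (X_{t+1},Z_{t+1})\geq \psi (X_{t}-1,Z_{t+1})\geq \psi (X_{t},Z_{t+1})-4(|X_{t}|+1).
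\end{equation*}
With $M_{t}=\max (|X_{t}|,Z_{t}/2)$, convexity in $z$ now yields
\begin{equation*}
E[\psi (X_{t+1},Z_{t+1})\mid \mathcal{F}_{t}]\geq \psi (X_{t},Z_{t})+M_{t}(G_{t}-1)-4(|X_{t}|+1).
\end{equation*}
Since $\psi (X_{0},Z_{0})\geq 0$ and $\psi (0,Z_{T})\leq \bar{Z}^{2}/4$, summation gives
\begin{equation*}
E\sum M_{t}(G_{t}-1)\leq \bar{Z}^{2}/4+4E\sum (|X_{t}|+1).
\end{equation*}
Moreover,
\begin{equation*}
|X_{t}(G_{t}-1)|\leq M_{t}G_{t}+|X_{t}|\leq M_{t}(G_{t}-1)+2|X_{t}|+Z_{t}/2.
\end{equation*}
So the absolute value of (\ref{parts}) is at most
\begin{equation*}
6E\sum |X_{t}|+4T+\frac{\Sigma +\bar{Z}}{2}+\frac{\bar{Z}^{2}}{4}.
\end{equation*}
Computing the area between the graph of $u\mapsto \tau _{u}$ and the diagonal in two ways gives $E\sum |X_{t}|\leq D(\tau )+T/2$. Together with $T\leq 4D(\tau )$, this proves (\ref{half}).
\end{proof}

\begin{theorem}
\label{online}There is an absolute constant $C$ such that the following holds for every $R\geq 3$.

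(i) Every inventory game with unannounced temporary discounts in which $s_{i}\leq Rh_{i}$ for all $i$ is $(\ln R-\ln \ln R+C)$-stable.

(ii) For every $\rho <\ln R-\ln \ln R$, some such game is not $\rho$-stable.
\end{theorem}

\begin{proof}
(i) Let $\alpha =\ln R-\ln \ln R+C$, with $C\geq 6$ to be chosen. Fix balanced weights $\lambda$ and positive integers $L$ and $T$. For each $S$ fix a deterministic policy with expected cost at most $c_{T}(S)+1$. We construct a policy for $N$ that simulates all of them.

\emph{Orders.} Attach to each pair $(S,t)$ an interval of length $\lambda _{S}$ carrying an independent Poisson process of rate $\alpha$. If the interval contains a point, $N$ places the orders that $S$ would place at date $t$. In addition, $N$ places all available orders at date $T$ and at the multiples of $L$. The expected fees are at most $\alpha$ times the $\lambda$-weighted fees of the coalitions, plus $\bar{a}(T/L+2)$. Here $\bar{a}$ is the largest sum of fees in a state.

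\emph{Reference dates.} Fix a firm $i$, and rescale its costs so that $d_{i}=s_{i}=1$ and $h_{i}\geq 1/R$. For $S\ni i$, match its purchases under the policy of $S$ to its demand in first-in, first-out order. Let $\tau _{u}^{S}$ be the purchase date of the unit needed at $u$, and let $P_{u}^{S}$ be its price. Each $\tau ^{S}$ is a schedule. The weighted cost of the firm, excluding fees, is
\begin{equation*}
V=\sum_{S\ni i}\lambda _{S}\,E\int_{0}^{T}\left( P_{u}^{S}+f_{i}(u-\tau _{u}^{S})\right) du.
\end{equation*}
Put $\Delta =(\alpha +R)V$.

For each $u$, lay the intervals of the pairs $(S,\tau _{u}^{S})$, $S\ni i$, end to end in order of date, breaking ties in a fixed way. They fill $[0,1]$. Given all the states, they carry a Poisson process of rate $\alpha$. The part with dates up to $t$ is known at date $t$. A point in the interval of $S$ allows unit $u$ to be bought at date $\tau _{u}^{S}$ and price $P_{u}^{S}$.

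Let $\mu _{u}$ and $\sigma _{u}$ be the first dates at which the length laid down reaches $1/2$ and $1-1/\alpha$, respectively. Let $\sigma _{u}'=\min (\sigma _{u}+1,T)$. All three are schedules. The dates $\tau _{u}^{S}$ have weight at least $1/2$ at or before each of $\mu _{u},\sigma _{u}$, and weight at least $1/\alpha$ at or after it. Therefore
\begin{equation}
E\int_{0}^{T}f_{i}(u-\sigma _{u})\,du\leq \alpha V,\qquad D(\mu ),D(\sigma )\leq (\alpha +2R)V\leq 2\Delta . \label{quant}
\end{equation}
It follows that $T\leq 8\Delta$ and $D(\sigma ')\leq 10\Delta$.

\emph{The cost of a late purchase.} Consider a unit that must be bought from the orders of $N$ at date $t$ or later. Let $Z_{t}$ be the least expected value, given $\mathcal{F}_{t}$, of its price plus the number of periods waited. The option of waiting gives $Z_{t}\leq 1+E[Z_{t+1}\mid \mathcal{F}_{t}]$. Also $Z_{t}\leq \bar{Z}$, where $\bar{Z}$ is $L$ plus the largest rescaled price.

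Starting at $\mu _{u}$, one may buy at the first Poisson point in $(1/2,1-1/\alpha )$. If there is none, one may continue optimally from $\sigma _{u}'$. This continuation uses fresh Poisson processes or the sure orders at date $T$. It is needed with probability $e^{1-\alpha /2}\leq 1/6$, independently of the states. Hence
\begin{equation*}
E\int_{0}^{T}Z_{\mu _{u}}\,du\leq \alpha V+D(\mu )+D(\sigma ')+\frac{1}{6}E\int_{0}^{T}Z_{\sigma _{u}'}\,du.
\end{equation*}
Apply Lemma \ref{exchange} to $\sigma '$ and $\mu$, insert this inequality and rearrange. We obtain
\begin{equation}
E\int_{0}^{T}Z_{\sigma _{u}'}\,du\leq C_{1}\Delta +2(\bar{Z}+1)^{2} \label{late}
\end{equation}
for an absolute constant $C_{1}$.

\emph{Purchases.} Attach a fair coin to every Poisson point. Unit $u$ ignores the points in $[0,2/\alpha ]$ whose coin shows tails. It is bought at the first remaining point in $[0,1-1/\alpha ]$.

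Given the states, the position of this point has density at most $\alpha /2$ on $[0,2/\alpha ]$, and at most $\alpha /e$ afterwards. So these purchases, with their holding and shortage costs, contribute at most $\alpha V/2$.

With probability $e^{2-\alpha }$ there is no such point. We then follow the rule defining $Z$ from date $\sigma _{u}'$. A delay of one period raises $f_{i}$ by at most $1$. Hence the conditional expected cost in this case is at most $f_{i}(u-\sigma _{u})+1+Z_{\sigma _{u}'}$.

Charging holding and shortage costs unit by unit can only overestimate them. By (\ref{quant}) and (\ref{late}), the expected cost of the firm is therefore at most
\begin{equation*}
\Big( \frac{\alpha }{2}+(C_{1}+9)e^{2-\alpha }(\alpha +R)\Big) V+2(\bar{Z}+1)^{2}.
\end{equation*}
We have $\alpha \geq C$ and $Re^{-\alpha }=e^{-C}\ln R\leq 2e^{-C}\alpha$. So the coefficient of $V$ is at most $\alpha$ when $C$ is a large enough absolute constant. Undoing the rescaling and summing over the firms gives
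\begin{equation*}
c_{T}(N)\leq \alpha \sum_{S}\lambda _{S}c_{T}(S)+\bar{a}T/L+C_{L},
\end{equation*}
where $C_{L}$ does not depend on $T$. Divide by $T$, let $T\rightarrow \infty$, and then let $L\rightarrow \infty$. This proves (\ref{BS}) with $\rho =\alpha$.

(ii) Take the players $N_{k}$, with $h_{i}=1$, $s_{i}=R$ and equal demand rates adding up to $1$. Let $K=\ln R$, and let $G$ be a large integer. We use a stationary Markov chain with three kinds of states.

\begin{itemize}
\item The \emph{normal} state has one offer, with fee $1$ and price $0$. It is followed by the last call with probability $1/(RG)$, and by itself otherwise.

\item The \emph{last call} has $k^{2}+k$ offers, each with fee $KG^{2}/(2k)$. Offer $j$ has price $0$ for $A_{j}$ and price $RG$ for the others.

\item The last call is followed by $G-1$ \emph{dry} states and then by the normal state. Each dry state has one offer, with fee $1$ and price $RG$.
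\end{itemize}

Let $\phi$ be the frequency of last calls, so that normal dates have frequency $\phi RG$. Coalition $A_{j}$ can buy for one period at each normal date and for $G$ periods at each last call. For fixed $k$ and $G\rightarrow \infty$ this gives
\begin{equation*}
\frac{1}{k}\sum_{j}c(A_{j})\leq \frac{\phi G^{2}}{2}\left( K\Big( 1+\frac{1}{k}\Big) +1+o(1)\right) .
\end{equation*}

Now consider any policy of $N_{k}$. Suppose that firm $i$ reaches a last call at date $t$ with stock on hand $d_{i}x$, and that no order there gives it the discount. Each unit needed at $u\in [t+x,t+G]$ is either bought at price $RG$ or waits until $t+G$. So the purchase and shortage costs of the demand in $[t,t+G]$ are at least
\begin{equation*}
d_{i}R(G-x)_{+}^{2}/2\geq d_{i}RG^{2}/2-d_{i}RGx.
\end{equation*}
The stock $d_{i}x$ is decided at the preceding normal date. Holding it through that period costs at least $d_{i}x$, whether or not a last call follows. Since a last call follows with probability $1/(RG)$, this cancels the term $-d_{i}RGx$ in expectation.

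Writing $\alpha k$ for the number of orders at a last call and using (\ref{miss}), we conclude that
\begin{equation*}
c(N_{k})\geq \frac{\phi G^{2}}{2}\min_{\alpha \geq 0}\Big\{ K\alpha +R\Big( 1-\frac{\alpha }{k}\Big) _{+}^{k}\Big\} .
\end{equation*}
Let $G\rightarrow \infty$ and then $k\rightarrow \infty$. The ratio of our two bounds tends to
\begin{equation*}
\frac{K(1+\ln (R/K))}{K+1}=K-\frac{K\ln K}{K+1}\geq \ln R-\ln \ln R.
\end{equation*}
So (\ref{BS}) fails for suitable $k$ and $G$.
\end{proof}

\section{\label{soc}$p$-additive games and the modified SOC-rule}

We return to the games of Section \ref{ann}, in which each firm keeps its own holding cost. We now ask that no firm's charge should rise when others join. No constant fraction can be guaranteed under this requirement, and the best possible order is attained by a modified SOC-rule. Its exponent differs from that of the inventory costs: for linear costs it is $4/3$.

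\begin{theorem}
\label{pmas}Let $p\geq 2$, $\theta =(p-1)/p$ and $r=2p/(p+1)$.

(i) For every $n$-player inventory game with announced temporary discounts and exponent $p$, there is an $r$-additive game $g$ with $g\leq c\leq 3\kappa _{p}n^{\theta /2}g$. Hence the modified SOC-rule of $g$ is a population monotonic scheme that recovers the fraction $n^{-\theta /2}/(3\kappa _{p})$ of $c$.

(ii) If $n$ is a square, there is an $n$-player joint replenishment game with exponent $p$ of which no population monotonic scheme recovers a fraction greater than $4n^{-\theta /2}$.
\end{theorem}

\begin{proof}
(i) The class of $r$-additive games is closed, so we may assume that $O$ is finite, as in Theorem \ref{main}. For $b\in \mathbb{R}_{+}^{O}$ put
\begin{equation*}
U_{i}(b)=\inf_{y}\{b\cdot y+\Phi _{i}(y)\},\qquad W_{i}(b)=\inf_{y}\,\Phi _{i}(y)^{1/(p-1)}\left( b\cdot y+\Phi _{i}(y)\right) ,
\end{equation*}
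where $y$ ranges over the vectors with $\Phi _{i}(y)<\infty$. The function $W_{i}$ is concave, being an infimum of affine functions. We claim that
\begin{equation}
W_{i}^{\theta }\leq U_{i}\leq 3W_{i}^{\theta }. \label{UW}
\end{equation}
Write $\Phi =\Phi _{i}(y)>0$ and $Q=b\cdot y+\Phi$. The first inequality follows from $\Phi \leq Q$. For the second, let $m=\lfloor (Q/\Phi )^{1/p}\rfloor \geq 1$. By Lemma \ref{scaling},
\begin{equation*}
U_{i}(b)\leq \frac{b\cdot y}{m}+m^{p-1}\Phi \leq 3Q^{\theta }\Phi ^{1/p}=3\left( \Phi ^{1/(p-1)}Q\right) ^{\theta }.
\end{equation*}

Call $(b_{i})_{i\in N}$ a division of the fees if $b_{i}\geq 0$ and $\sum_{i}b_{i}\leq a$. Every division satisfies $\sum_{i\in S}U_{i}(b_{i})\leq \hat{c}(S)$. By (\ref{rule}) and (\ref{lindahl}), for each $S$ some division gives equality.

Let $\mathcal{K}$ be the closure of the set of $w\in \mathbb{R}^{N}$ for which some division satisfies $|w_{i}|\leq W_{i}(b_{i})$ for all $i$. This set is convex, bounded and invariant under changes of sign. It has interior points, because $3W_{i}(a)^{\theta }\geq \hat{c}(\{i\})>0$ for each $i$. For a compact set $\mathcal{B}$, let $g_{\mathcal{B}}(S)=\max_{w\in \mathcal{B}}\sum_{i\in S}|w_{i}|^{\theta }$. Then (\ref{UW}) gives
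\begin{equation*}
g_{\mathcal{K}}\leq \hat{c}\leq 3g_{\mathcal{K}}.
\end{equation*}

By the theorem of John (1948), a symmetric convex body $\mathcal{K}\subset \mathbb{R}^{n}$ contains a unique ellipsoid $\mathcal{E}$ of largest volume, and $\mathcal{K}\subseteq \sqrt{n}\,\mathcal{E}$. Thus $g_{\mathcal{E}}\leq g_{\mathcal{K}}\leq n^{\theta /2}g_{\mathcal{E}}$. By uniqueness, $\mathcal{E}$ is invariant under changes of sign. So $\mathcal{E}=\{w:\sum_{i}w_{i}^{2}/v_{i}^{2}\leq 1\}$ for some $v_{i}>0$. Since $1/r+\theta /2=1$, H\"{o}lder's inequality and its equality case give
\begin{equation*}
g_{\mathcal{E}}(S)=\Big( \sum_{i\in S}v_{i}^{\theta r}\Big) ^{1/r}.
\end{equation*}
This game is $r$-additive. As $c\leq \hat{c}\leq \kappa _{p}c$, we can take $g=g_{\mathcal{E}}/\kappa _{p}$.

(ii) Let $n=k^{2}$. Split the firms into $k$ groups $G_{1},\dots ,G_{k}$ of size $k$, and let $H_{i}=1$ for all $i$. The sets that can order together are the transversals, which contain one firm from each group. Each has fee $k$.

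A transversal $B$ can order once per time unit, so $c(B)\leq 2k$. No order serves two firms of the same group. Hence every coalition containing a whole group costs at least
\begin{equation*}
k\min_{F>0}\{kF+F^{1-p}\}\geq k^{1+\theta }.
\end{equation*}

Let $\xi$ be a population monotonic scheme that recovers the fraction $\gamma$. Choose a transversal $B$ and an index $j$ uniformly and independently, and let $S=B\cup G_{j}$. For $i\in G_{j}$ let $B_{i}=(B\setminus G_{j})\cup \{i\}$. By monotonicity,
\begin{equation*}
\xi ^{S}(S)\leq \sum_{i\in B\setminus G_{j}}\xi _{i}^{B}+\sum_{i\in G_{j}}\xi _{i}^{B_{i}}.
\end{equation*}
The two sums have expectations $(1-1/k)E\,\xi ^{B}(B)$ and $E\,\xi ^{B}(B)$, and each is at most $2k$. Therefore $\gamma k^{1+\theta }\leq 4k$, that is, $\gamma \leq 4n^{-\theta /2}$.
\end{proof}

\medskip

We close by collecting the worst-case fractions of the cost that can be recovered when holding and shortage costs are linear.

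\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Offers & No coalition overcharged & Population monotonic \\ \hline\hline
One fee, no discounts & $1$ & $1$ \\ \hline
Arbitrary fees, no discounts & $1/\sqrt{2}=0.7071\ldots$ & $\Theta (n^{-1/4})$ \\ \hline
Announced discounts & $1/\kappa _{2}=0.6479\ldots$ & $\Theta (n^{-1/4})$ \\ \hline
Unannounced discounts & $1/(\ln R-\ln \ln R+O(1))$ & not determined \\ \hline
\end{tabular}
\end{center}

\noindent The first row is due to Meca et al.\ (2004). The others follow from Theorems \ref{main}, \ref{tight}, \ref{jrp}, \ref{online} and \ref{pmas}.

\section*{References}

\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Anily S and Haviv M (2007) The cost allocation problem for the first order interaction joint replenishment model. Operations Research 55:292-302.

Bar-Noy A, Bhatia R, Naor J and Schieber B (2002) Minimizing service and operation costs of periodic scheduling. Mathematics of Operations Research 27:518-544.

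Bondareva ON (1963) Some applications of linear programming methods to the theory of cooperative games. Problemy Kibernetiki 10:119-139.

Foley DK (1970) Lindahl's solution and the core of an economy with public goods. Econometrica 38:66-72.

Goemans MX, Harvey NJA, Iwata S and Mirrokni V (2009) Approximating submodular functions everywhere. Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms, pp.\ 535-544.

Goemans MX and Skutella M (2004) Cooperative facility location games. Journal of Algorithms 50:194-214.

He S, Zhang J and Zhang S (2012) Polymatroid optimization, submodularity, and joint replenishment games. Operations Research 60:128-137.

Immorlica N, Mahdian M and Mirrokni VS (2008) Limitations of cross-monotonic cost-sharing schemes. ACM Transactions on Algorithms 4(2), Article 24.

John F (1948) Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R.\ Courant on his 60th Birthday. Interscience, pp.\ 187-204.

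Kalton NJ and Montgomery-Smith SJ (1993) Set-functions and factorization. Archiv der Mathematik 61:183-200. arXiv:math/9205206.

Meca A, Guardiola LA and Toledo A (2007) $p$-additive games: a class of totally balanced games arising from inventory situations with temporary discounts. TOP 15:322-340. Posted on arXiv in February 2024.

Meca A, Timmer J, Garc\'{\i}a-Jurado I and Borm PEM (2004) Inventory games. European Journal of Operational Research 156:127-139.

Raghavan P and Thompson CD (1987) Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7:365-374.

Shapley LS (1967) On balanced sets and cores. Naval Research Logistics Quarterly 14:453-460.

Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. Games and Economic Behavior 2:378-394.

Toledo A (2002) Problemas de Inventario con Descuento desde la perspectiva de la Teor\'{\i}a de Juegos. Ph.D.\ thesis, Universidad Miguel Hern\'{a}ndez de Elche.

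Van den Heuvel W, Borm P and Hamers H (2007) Economic lot-sizing games. European Journal of Operational Research 176:1117-1130.

Weiss HJ (1982) Economic order quantity models with nonlinear holding costs. European Journal of Operational Research 9:56-60.

Zhang J (2009) Cost allocation for joint replenishment models. Operations Research 57:146-156.

\end{document}
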